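# Exact rate of convergence of the maximum likelihood estimate of a discrete parameter under quasi-Gaussian alternatives, with applications to the choice of penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the maximum likelihood estimate of a discrete parameter wrongly selects a quasi-Gaussian density with unknown centre. Suppose that this density vanishes at its centre to order $\alpha$, and let $\lambda$ be the Chernoff point of the closest alternative. If $\rho=\alpha\lambda<1$, the probability is equivalent to $Cn^{-\rho/(1+\rho)}e^{-nI}$. The classical factor $n^{-1/2}$ appears only for $\rho>1$. We compute $C$ in closed form when the two sides of the zero have different orders.

For $\rho<1$ the penalty that attains the order of the Bayes risk is $(1+\rho)^{-1}\ln n$. Hence Schwarz's penalty loses a power of $n$, even in some analytic models with finite Fisher information.

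*Key words and phrases:* maximum likelihood estimation (MLE), discrete parameter, nuisance parameter, quasi-Gaussian distribution, Hellinger's integral, Chernoff point, exact large deviations, Poisson process, stable distribution, Pickands constant, Bayes risk.

## 1. Introduction. Statement of the problem. Notations.

Let $\xi_1,\dots,\xi_n$ be independent real random variables with a common density $f(x,\theta)$. The parameter $\theta=(m,a)$ has a discrete part $m\in\{0,1,\dots,N\}$, $N<\infty$, and a nuisance part $a$ in a compact interval $B$. We assume that
$$f(x,0,a)=f_0(x),\qquad f(x,m,a)=g_m(x-a),\quad m\ge1 .$$
The known density $f_0$ is the true one, and $\mathbf P,\mathbf E$ refer to it. Each $g_m$ is a *quasi-Gaussian* density [1, 2], that is, a probability density of the form
$$g(y)=\big(C_1|y|^{\alpha_1}1_{\{y<0\}}+C_2\,y^{\alpha_2}1_{\{y>0\}}\big)e^{-y^2/(2\sigma_0^2)},\qquad C_1,C_2\ge0. \tag{1.1}$$
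We take $\alpha_1,\alpha_2>0$; negative exponents make the likelihood unbounded. The *order* of $g$ is the smallest $\alpha_i$ with $C_i>0$.

Put $\Theta_1=\{1,\dots,N\}\times B$ and
$$\eta(x,\theta)=\ln\frac{f(x,\theta)}{f_0(x)},\qquad S_n(\theta)=\sum_{i=1}^n\eta(\xi_i,\theta),\qquad M_n=\max_{\Theta_1}S_n,\qquad Q_n(c)=\mathbf P(M_n>c).$$
If ties are resolved in favour of $m=0$, then $Q_n=Q_n(0)$ is the probability that the MLE of $m$ is wrong. A level $c\neq0$ corresponds to a penalized MLE. Hellinger's integral, its logarithm and the Chernoff index [8] are
$$H(\mu,\theta)=\int f(x,\theta)^\mu f_0(x)^{1-\mu}dx,\qquad \Lambda=\ln H,\qquad I(\theta)=-\inf_{0<\mu<1}\Lambda(\mu,\theta).$$

Ostrovsky, Sirota and Zeldin [1] bounded $n^{-1}\ln Q_n$ by the large deviation principle and proposed quasi-Gaussian models as an application. For one fixed alternative, $Q_n\sim Cn^{-1/2}e^{-nI}$ by the Bahadur–Rao theorem [4]; see Choirat and Seri [10, Proposition 5]. Chan and Lai [9] found exact asymptotics for composite hypotheses in exponential families. For general smooth families, Li, Liu and Ying [14] proved that the exponent is the least Chernoff index.

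These results do not cover (1.1). The log-likelihood equals $-\infty$ whenever the centre meets an observation, which violates both the continuity assumed in [1] and the gradient condition A3 of [14].

**We ask for the exact rate of $Q_n$, and how the zero of the quasi-Gaussian density affects it.**

One might expect the answer to change at $\alpha=1$, the threshold for finite Fisher information [13]. It changes instead at $\alpha\lambda=1$, where $\lambda\in(0,1)$ is the Chernoff point. The reason is that a misleading sample resembles a sample from the tilted density, proportional to $f^\lambda f_0^{1-\lambda}$, whose zero has order only $\alpha\lambda$. The tilted family can thus be singular when the model itself is regular. To our knowledge this effect has not been described before.

Several of our tools are borrowed. The limit process $Z$ below, and the use of Hellinger increments, come from the theory of densities with singularities of Ibragimov and Khasminskii [13, Chapter 6]; see also Dachian [11]. Reducing the tail of a maximum to a local constant goes back to Pickands [16], and our form of the constant follows Albin and Choi [3]. Changes of measure were applied to such tails in [7, 15]. The smoothing in Lemma 2.2 is the usual one for local limit theorems [6, Chapter 10].

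## 2. Main result: exact asymptotics of the error probability.

We impose two conditions.

**(A)** The density $f_0$ is positive, bounded and of class $C^2$. The function $\ln f_0$ and its first two derivatives grow at most polynomially.

Normal, Student and Cauchy densities satisfy (A). Writing $H=\int g_m(y)^\mu f_0(y+a)^{1-\mu}dy$, we see that $\Lambda$ is of class $C^2$ in $(\mu,a)$ and that $\partial_\mu^2\Lambda>0$.

**(B)** The function $I$ has a unique minimum point $\theta_*=(m_*,a_*)$ on $\Theta_1$, and $a_*$ is interior to $B$. The infimum defining $I_*=I(\theta_*)$ is attained at some $\lambda\in(0,1)$, and $I''(a_*)>0$.

Here and below we omit $m_*$ from the notation. By the implicit function theorem, for $a$ near $a_*$ the infimum is attained at a point $\mu(a)$ of class $C^1$. Hence $I'(a)=-\partial_a\Lambda(\mu(a),a)$, and $I''$ exists.

Let $g=g_{m_*}$ have order $\alpha$. Put $\rho=\alpha\lambda$, $\sigma^2=\partial_\mu^2\Lambda(\lambda,a_*)$ and
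$$r=r_n=\begin{cases}n^{1/(1+\rho)},&\rho<1,\\ \sqrt{n\ln n},&\rho=1,\\ \sqrt n,&\rho>1,\end{cases}\qquad\qquad q_n(c)=\frac{r_n}{n}\,e^{-nI_*-\lambda c}.$$
Let $D_i=C_i^\lambda f_0(a_*)^{1-\lambda}e^{I_*}$ if $\alpha_i=\alpha$, and $D_i=0$ otherwise.

For $\rho<1$ let $\Pi$ be a Poisson process on the line with intensity $w(y)=|y|^\rho(D_11_{\{y<0\}}+D_21_{\{y>0\}})$. Define $Z(t)=\lim_{L\to\infty}Z_L(t)$, where
$$Z_L(t)=\exp\Big\{-\int_{-L}^L(w(y-t)-w(y))\,dy\Big\}\prod_{y\in\Pi,\ |y|\le L}\frac{w(y-t)}{w(y)}. \tag{2.1}$$
The limit exists almost surely. Indeed, $\ln(w(y-t)/w(y))=O(1/|y|)$ at infinity, so the distant points contribute to $\ln Z_L$ a martingale bounded in $L^2$ plus a convergent integral.

For $\rho=1$ put $Z(t)=\exp(t\sqrt J\,\mathcal N-Jt^2/2)$, with $J=(D_1+D_2)/2$ and $\mathcal N$ standard normal.

In both cases $\mathbf P(Z(t)=1)=0$ for $t\neq0$. In the Poisson case, condition on all points except the first one beyond $|t|$ on a side where $w>0$. That point has a density, and $Z(t)$ is either zero or a strictly monotone function of it. Finally, put
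$$\mathcal H_\delta=\delta^{-1}\,\mathbf P\big(Z(j\delta)<1\ \text{for all integers } j\ne0\big).$$

**Theorem 2.1.** *Assume (A) and (B), and let $c=c_n=O(\ln n)$.*

*(i) For all large $n$ we have $\kappa q_n(c)\le Q_n(c)\le Kq_n(c)$, where $\kappa,K>0$ do not depend on the sequence $c_n$.*

*(ii) If $\rho\le1$, the limit $\mathcal H=\lim_{\delta\to0}\mathcal H_\delta$ exists, $0<\mathcal H<\infty$, and*
$$Q_n(c)\sim\frac{\mathcal H}{\lambda\sigma\sqrt{I''(a_*)}}\;q_n(c). \tag{2.2}$$

**Corollary 2.1.** *The error probability of the MLE satisfies*
$$Q_n\,e^{nI_*}\ \sim\ Cn^{-\rho/(1+\rho)}\ \ (\rho<1),\qquad \sim\ C\sqrt{\frac{\ln n}{n}}\ \ (\rho=1),\qquad \asymp\ \frac1{\sqrt n}\ \ (\rho>1),$$
*where $C$ is the constant in (2.2).*

**Proof of Theorem 2.1.** Throughout, $n$ is large, and $K,\kappa$ are positive constants that may change from line to line.

Let $W=\{a:|a-a_*|\le n^{-2/5}\}$. To a point $a\in W$ we attach $\mu=\mu(a)$ and $\nu=\alpha\mu$. For $b,b'$ within $2n^{-2/5}$ of $a_*$ we then put
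$$u_b(x)=g(x-b)^\mu f_0(x)^{1-\mu},\qquad H_b=\int u_b,\qquad d^2(b,b')=\int(\sqrt{u_b}-\sqrt{u_{b'}})^2 .$$
Under $\tilde{\mathbf P}_b$ the observations are independent with density $u_b/H_b$. Note that $H_a=e^{-I(a)}$ and $\tilde{\mathbf E}_a\eta(\xi_1,a)=0$. Since $\mu-\lambda=O(n^{-2/5})$, we have $e^{\mu c}\sim e^{\lambda c}$, and $h^\nu\sim h^\rho$ uniformly for $1/n\le h\le1$.

### A. Preliminary estimates.

Since $\partial_b\ln H_b=-I'(a)$ at $b=a$,
$$|\partial_b\ln H_b|\le K(|a-a_*|+|b-a|). \tag{2.3}$$

Let $h=|b-b'|$. From (1.1) and the mean value theorem,
$$|\sqrt{u_b(x)}-\sqrt{u_{b'}(x)}|\le\begin{cases}Kh^{\nu/2},&|x-b|\le2h,\\ Kh\,|x-b|^{\nu/2-1}e^{-\kappa(x-b)^2},&|x-b|>2h.\end{cases} \tag{2.4}$$
On a side where $g$ has exponent $\alpha$, the derivative of $g^{\mu/2}$ has constant sign and modulus at least $\kappa|y|^{\nu/2-1}$ for small $|y|$. Integrating both bounds gives
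$$d^2(b,b')\asymp\omega(h):=h^2\Big(1+\int_h^1y^{\nu-2}dy\Big).$$

The choice of $r$ makes $n\omega(1/r)\asymp1$. Put $\gamma=\min(\rho,1)/2$. Splitting the integral at $h$ shows that $\omega(th)\le Kt^{1+\gamma}\omega(h)$ for $t\le1$, $h\le1/2$. Therefore
$$n\,d^2(b,b')\le K(rh)^{1+\gamma},\qquad h\le1/r. \tag{2.5}$$
For $1/r\le h\le4n^{-2/5}$ we have $\omega(h)\asymp h^{1+\rho}$ if $\rho<1$, and $\omega(h)\asymp h^2\ln n$ if $\rho=1$. So in this range, uniformly,
$$n\,d^2(b,b')\ge\kappa rh,\qquad h^2=o(d^2(b,b'))\qquad(\rho\le1). \tag{2.6}$$

Under $\tilde{\mathbf P}_b$, the moments of $\eta(\xi_1,b)$ and its characteristic function $\varphi$ depend continuously on $(\mu,b)$. The law is non-lattice, since $\eta(\cdot,b)$ is continuous and non-constant on an interval where $u_b>0$. Hence, for each $T$,
$$1-|\varphi(v)|^2\ge\kappa_Tv^2,\qquad|v|\le T. \tag{2.7}$$
Esseen's inequality [12] bounds the probability that a sum of $l$ such variables falls in a given unit interval by $K\int_{-1}^1|\varphi|^l$. Thus
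$$\sup_y\tilde{\mathbf P}_b(y\le S_l(b)\le y+1)\le Kl^{-1/2}. \tag{2.8}$$

Let $\mathbf P_b$ be the law of a sample from $g(\cdot-b)$. On $\{S_l(b)>-\infty\}$ we have $d\mathbf P=H_b^le^{-\mu S_l(b)}d\tilde{\mathbf P}_b$ and $d\mathbf P_b=e^{S_l(b)}d\mathbf P$. Summing (2.8) over unit intervals gives, for every real $y$,
$$\mathbf P(S_l(b)>y)\le Kl^{-1/2}H_b^le^{-\mu y},\qquad \mathbf P_b(S_l(b)\le y)\le Kl^{-1/2}H_b^le^{(1-\mu)y}. \tag{2.9}$$

### B. Reduction to a grid.

Let $G_\delta=W\cap(a_*+\delta r^{-1}\mathbb Z)$. The *cell* of a point $a\in G_\delta$ is $\Delta_a=[a,a+\delta/r]$.

**Lemma 2.1.** *Let $0<\delta\le1$ and $0<\varepsilon\le1/4$. There is an event $\mathcal B$ with*
$$\mathbf P(\mathcal B)\le(K\varepsilon^{-2}\delta^\gamma+o(1))\,q_n(c)$$
*such that, on $\{M_n>c\}\setminus\mathcal B$, the inequality $S_n>c-K\varepsilon$ holds on a whole cell. The constant $K$ does not depend on $\delta,\varepsilon,c$.*

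**Proof.** *Distant parameters.* For any $m$ and $0<\mu<1$, the function $g_m^\mu$ is absolutely continuous with integrable derivative. Hence
$$\mathbf E\sup_{|b-a|\le h}e^{\mu\eta(\xi_1,m,b)}\le H(\mu,m,a)+2h\,\|f_0\|_\infty^{1-\mu}\,\|(g_m^\mu)'\|_1 .$$
By Markov's inequality, the probability that $S_n$ exceeds $c$ on this interval is at most $e^{|c|}$ times the $n$-th power of the right side.

Fix a small neighbourhood of $\theta_*$. Every $\theta$ outside it has some $\mu$ with $H(\mu,\theta)<e^{-I_*}$. By compactness, $I\ge I_*+\kappa$ there, and this region contributes at most $e^{-n(I_*+\kappa)}$.

Inside the neighbourhood, $I(a)\ge I_*+\kappa(a-a_*)^2$. Cover the part where $|a-a_*|\ge\frac12n^{-2/5}$ by $O(n)$ intervals of length $1/n$, using $\mu=\mu(a)$ on each. This part contributes at most $\exp(-nI_*-\kappa n^{1/5})$.

Both contributions are $o(q_n(c))$, and we include both events in $\mathcal B$. The remaining parameters are covered by the cells.

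*Increments in a cell.* Fix $a\in G_\delta$ and put $\bar H=\max_{b\in\Delta_a}H_b$. By (2.3) and $r\ge\sqrt n$,
$$\bar H^n\le K\exp\{-nI_*-\kappa n(a-a_*)^2\}. \tag{2.10}$$
Write $Y_b=e^{\mu S_n(b)/2}=U_bV_b$, where $U_b$ and $V_b$ are the factors coming from the first $l=\lfloor n/2\rfloor$ observations and from the others.

Let $b,b'\in\Delta_a$ and $t=r|b-b'|$. The integral $A=\int\sqrt{u_bu_{b'}}$ satisfies $0\le\sqrt{H_bH_{b'}}-A\le d^2(b,b')/2$. By (2.3) and (2.5),
$$\begin{aligned}\mathbf E(U_b-U_{b'})^2&=(H_b^{l/2}-H_{b'}^{l/2})^2+2\big((H_bH_{b'})^{l/2}-A^l\big)\\&\le K\bar H^l\big(n^2\ln^2(H_b/H_{b'})+n\,d^2(b,b')\big)\le K\bar H^l\big(1+n(a-a_*)^2\big)t^{1+\gamma}.\end{aligned}$$
By (2.9), $\mathbf P(V_b>y)\le Kn^{-1/2}\bar H^{n-l}y^{-2}$ for all $y>0$. The same two bounds hold with the halves of the sample exchanged.

Now use
$$Y_b-Y_{b'}=(U_b-U_{b'})V_b+U_{b'}(V_b-V_{b'}),$$
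and in each term condition on the half that contains the difference. With (2.10), after decreasing $\kappa$, this gives
$$\mathbf P(|Y_b-Y_{b'}|>y)\le Ky^{-2}t^{1+\gamma}\mathcal E_a,\qquad \mathcal E_a:=n^{-1/2}e^{-nI_*-\kappa n(a-a_*)^2}.$$

*Chaining.* Apply this bound to the $2^j$ increments of the $j$-th dyadic subdivision of $\Delta_a$, with thresholds $y(1-2^{-\gamma/4})2^{-j\gamma/4}$, $j\ge0$. The thresholds add up to $y$, and $Y_b$ is continuous in $b$. Therefore
$$\mathbf P\Big(\sup_{b\in\Delta_a}|Y_b-Y_a|>y\Big)\le Ky^{-2}\delta^{1+\gamma}\mathcal E_a .$$
Take $y=\varepsilon e^{\mu c/2}$ and add these events to $\mathcal B$. Since $\sum_a\mathcal E_a\le Kr(\delta n)^{-1}e^{-nI_*}$, the stated bound for $\mathbf P(\mathcal B)$ follows.

Outside $\mathcal B$, if $S_n>c$ at one point of a cell, then $Y_b>(1-2\varepsilon)e^{\mu c/2}$ on the whole cell. $\square$

### C. A local limit theorem.

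Put $\psi(y)=e^{-\mu y}1_{\{y>0\}}$ and $Z_n(t)=\exp\{\mu(S_n(a+t/r)-S_n(a))\}$.

**Lemma 2.2.** *Let $\rho\le1$, let $a=a_n=a_*+O(n^{-1/2})$, and fix nonzero $t_1,\dots,t_k$. Then*
$$\sqrt n\,\tilde{\mathbf E}_a\big[\psi(S_n(a)-c);\ Z_n(t_j)\ge1\ \forall j\big]\to\frac{\mathbf P(Z(t_j)\ge1\ \forall j)}{\lambda\sigma\sqrt{2\pi}}.$$
*The same holds with strict inequalities. For $k=0$ the statement holds for every $\rho$.*

**Proof.** Write $\eta=\eta(\xi_1,a)$, $b_0=a$, $b_j=a+t_j/r$ and $z_j=u_{b_j}(\xi_1)/u_a(\xi_1)$. Fix complex numbers $s_1,\dots,s_k$ with real parts $1/(2k)$. Put $s_0=1-\sum_{j\ge1}s_j$ and $\zeta=\prod_{j\ge1}z_j^{s_j}$, with the convention $0^s=0$.

If $k=0$, then $\zeta=1$ and only Step 2 is needed, with $\Phi=0$. Constants may now depend on the $t_j$, the $s_j$ and the sequence $a_n$.

*Step 1: the limit of $n(1-\tilde{\mathbf E}_a\zeta)$.* The function
$$\Psi(p_0,\dots,p_k)=\sum_{j=0}^ks_jp_j-\prod_{j=0}^kp_j^{s_j}$$
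is continuous and homogeneous of degree one on $[0,\infty)^{k+1}$. It vanishes to second order on the diagonal. By compactness,
$$|\Psi(p)|\le K\sum_j(\sqrt{p_j}-\sqrt{p_0})^2. \tag{2.11}$$
Since $r/\sqrt n\to\infty$, (2.3) gives $H_{b_j}/H_a=1+o(1/n)$. Hence
$$n(1-\tilde{\mathbf E}_a\zeta)=\frac n{H_a}\int\Psi(u_{b_0},\dots,u_{b_k})\,dx+o(1).$$
We show that this tends to a number $\Phi$ with $e^{-\Phi}=\mathbf E\prod_{j\ge1}Z(t_j)^{s_j}$.

Let $\rho<1$ and substitute $x=a+y/r$. Then $n\,u_{b_j}(a+y/r)/(rH_a)\to w(y-t_j)$, where $t_0=0$. By (2.4) and (2.11), the new integrand is dominated by $K(1+|y|)^{\rho'-2}$ with $\rho<\rho'<1$. So the limit is
$$\Phi=\int\Psi\big(w(y),w(y-t_1),\dots,w(y-t_k)\big)\,dy. \tag{2.12}$$
By the exponential formula for Poisson processes, $\mathbf E\prod Z_L(t_j)^{s_j}=\exp(-\int_{-L}^L\Psi)$, with the same integrand. These products are bounded in $L^2$, because $\mathbf EZ_L(t)\le1$. Letting $L\to\infty$ proves the claim.

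Let $\rho=1$ and $y=x-a$. By (2.4) and (2.11), the complement of $\{r^{-1}\ln n<|y|<1/\ln n\}$ contributes $O(nr^{-2}\ln\ln n)=o(1)$. Inside this set, on a side with $D_i>0$, we have uniformly
$$u_a/H_a\sim D_i|y|,\qquad z_j-1\sim-t_j/(ry).$$
A side with $D_i=0$ contributes $o(1)$. With $e_j=z_j-1$,
$$\Psi(1,z_1,\dots,z_k)=\tfrac12\sum s_je_j^2-\tfrac12\Big(\sum s_je_j\Big)^2+O(\max|e_j|^3).$$
Since $nr^{-2}\ln r\to1/2$, the limit is $\Phi=\frac J2[\sum s_jt_j^2-(\sum s_jt_j)^2]$. This agrees with the Gaussian definition of $Z$.

*Step 2: Fourier inversion.* We have $|\zeta-1|\le K\sum_j|\sqrt{z_j}-1|$. Near $z_1=\dots=z_k=1$ this follows from smoothness, and elsewhere from $|\zeta|\le\max_j\sqrt{z_j}$. Now (2.4) and Hölder's inequality give
$$\tilde{\mathbf E}_a|\zeta-1|^2\le K/n,\qquad \tilde{\mathbf E}_a|\eta|\,|\zeta-1|\le K/r,\qquad \tilde{\mathbf E}_a|\zeta|^2\le1+K/n .$$
For the middle bound, observe that $|\eta(x,a)|\,|x-a|^{\nu-1}e^{-\kappa(x-a)^2}$ is integrable on $\{u_a>0\}$, and that the region $|x-a|\le K/r$ contributes $O(r^{-1-\nu}\ln r)$.

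The middle bound shows that $n\tilde{\mathbf E}_a(e^{iv\eta/\sqrt n}-1)(\zeta-1)\to0$. Since $\eta$ is centred, Step 1 yields
$$\big(\tilde{\mathbf E}_ae^{iv\eta/\sqrt n}\zeta\big)^n\to e^{-\sigma^2v^2/2-\Phi}.$$
For complex random variables, $\operatorname{Var}X\ge\frac12\operatorname{Var}X'-\mathbf E|X-X'|^2$. So by (2.7), for $|v|\le T$,
$$|\tilde{\mathbf E}_ae^{iv\eta}\zeta|^2=\tilde{\mathbf E}_a|\zeta|^2-\operatorname{Var}(e^{iv\eta}\zeta)\le1-\kappa_Tv^2/2+K/n. \tag{2.13}$$

Let $\chi_0(y)=y^{-2}\sin^2y+(y+1)^{-2}\sin^2(y+1)$, so that $\chi_0(y)\asymp(1+y^2)^{-1}$. For real $\tau$, the function $\chi(y)=\chi_0(y)e^{i\tau y}$ has a continuous, compactly supported Fourier transform $\hat\chi$. By (2.13) and dominated convergence,
$$\begin{aligned}\sqrt n\,\tilde{\mathbf E}_a\Big[\chi(S_n(a)-c)\prod Z_n(t_j)^{s_j}\Big]&=\frac1{2\pi}\int\hat\chi\Big(\frac v{\sqrt n}\Big)e^{-ivc/\sqrt n}\big(\tilde{\mathbf E}_ae^{iv\eta/\sqrt n}\zeta\big)^ndv\\&\to\frac{\int\chi}{\sigma\sqrt{2\pi}}\ \mathbf E\prod Z(t_j)^{s_j}.\end{aligned}$$

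As a function of $\tau$ and the $\operatorname{Im}s_j$, the left side is the Fourier transform of a finite measure on $\mathbb R^{k+1}$. This measure is the law of $(S_n(a)-c,\ln Z_n(t_1),\dots,\ln Z_n(t_k))$, weighted by $\sqrt n\,\chi_0\prod Z_n(t_j)^{1/(2k)}$. By Lévy's continuity theorem these measures converge weakly.

Integrate against them the bounded function
$$\frac{e^{-\lambda y}1_{\{y>0\}}}{\chi_0(y)}\prod_je^{-y_j/(2k)}1_{\{y_j\ge0\}},$$
or its version with strict inequalities. It is continuous almost everywhere for the limit measure, and replacing $\lambda$ by $\mu$ changes it by $o(1)$ uniformly. This proves the lemma. $\square$

### D. End of the proof.

Lemma 2.1 with $\delta=1$, together with (2.9) summed over $G_1$, gives the upper bound in (i). If $\rho>1$, take $a=a_*$. Then
$$Q_n(c)\ge e^{-nI_*-\lambda c}\,\tilde{\mathbf E}_{a_*}\psi(S_n(a_*)-c),$$
and Lemma 2.2 with $k=0$ gives the lower bound. It remains to prove (ii).

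Let $\rho\le1$, fix any $\delta>0$, and put $M_n^\delta=\max_{G_\delta}S_n$. Decompose according to the maximizing grid point and change the measure. This shows that $\mathbf P(M_n^\delta>c)$ is at least
$$\sum_{a\in G_\delta}e^{-nI(a)-\mu c}\,T_a,\qquad T_a=\tilde{\mathbf E}_a\big[\psi(S_n(a)-c);\ Z_n(j\delta)<1\ \text{for all } j\ne0 \text{ with } a+j\delta/r\in W\big], \tag{2.14}$$
and at most the same sum with "$\le1$" in place of "$<1$". By (2.8), $T_a\le Kn^{-1/2}$ in both versions.

Let $a=a_*+O(n^{-1/2})$, $b=a+t/r\in W$ and $|t|\ge1$. If $Z_n(t)\ge1$, then one of the two halves of the sample has likelihood at $b$ at least as large as at $a$. For a half of size $l$, the $\tilde{\mathbf P}_a$-probability of this is at most
$$\Big(\frac{\int\sqrt{u_au_b}}{H_a}\Big)^l=\Big(1+\frac{H_b-H_a-d^2(a,b)}{2H_a}\Big)^l\le Ke^{-\kappa|t|}.$$
Here we used (2.6) and the bound $n|\ln(H_b/H_a)|\le K(1+n(b-a)^2)$, which follows from (2.3). Applying (2.8) to the other half gives
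$$\sqrt n\,\tilde{\mathbf E}_a[\psi(S_n(a)-c);\ Z_n(t)\ge1]\le Ke^{-\kappa|t|}. \tag{2.15}$$

So the conditions with large $|j|$ in (2.14) have an arbitrarily small total effect. To the finitely many others we apply inclusion–exclusion and Lemma 2.2. For both versions of $T_a$ we obtain
$$\sqrt n\,T_a\to\frac{\delta\mathcal H_\delta}{\lambda\sigma\sqrt{2\pi}},$$
uniformly on each set $|a-a_*|\le Tn^{-1/2}$.

The mesh $\delta/r$ is $o(n^{-1/2})$, so
$$\sum_{a\in G_\delta}e^{-nI(a)}\sim\frac r\delta\sqrt{\frac{2\pi}{nI''(a_*)}}\;e^{-nI_*}.$$
The terms with $|a-a_*|>Tn^{-1/2}$ form an arbitrarily small fraction of this sum when $T$ is large. Hence
$$\mathbf P(M_n^\delta>c)=(\mathcal H_\delta+o(1))\,\frac{q_n(c)}{\lambda\sigma\sqrt{I''(a_*)}}. \tag{2.16}$$

Put $x_n=\lambda\sigma\sqrt{I''(a_*)}\,Q_n(c)/q_n(c)$. Lemma 2.1 and (2.16) give, for all $\delta'\le1$ and $\varepsilon\le1/4$,
$$\sup_{\delta>0}\mathcal H_\delta\le\liminf x_n\le\limsup x_n\le e^{K\varepsilon}\mathcal H_{\delta'}+K\varepsilon^{-2}(\delta')^\gamma .$$
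In particular the supremum is finite. Take the lower limit as $\delta'\to0$, and then let $\varepsilon\to0$. We find that $\mathcal H$ exists, equals $\sup_\delta\mathcal H_\delta$, and is the limit of $x_n$.

Finally, (2.15) and Lemma 2.2 give $\mathbf P(Z(t)\ge1)\le Ke^{-\kappa|t|}$ for $|t|\ge1$. So $\mathcal H_\delta>0$ for large $\delta$, and $\mathcal H>0$. This completes the proof of Theorem 2.1. $\square$

## 3. Computation of the constant.

Put $D=D_1+D_2$. The condition $D_1D_2=0$ below holds whenever $\alpha_1\ne\alpha_2$ or $g$ is one-sided.

**Theorem 3.1.** *If $\rho<1$ and $D_1D_2=0$, then*
$$\mathcal H=\frac{\rho\,\{D\,\Gamma(-1-\rho)\}^{1/(1+\rho)}}{\Gamma\big(1/(1+\rho)\big)}. \tag{3.1}$$
*If $\rho=1$, then $\mathcal H=\frac12\sqrt{D/\pi}$.*

**Proof.** For $\rho=1$ we have $\delta\mathcal H_\delta=\mathbf P(|\mathcal N|<\delta\sqrt J/2)$, which gives the result.

Let $\rho<1$. By reflection we may take $D_1=0$. Put $\beta=1+\rho$ and
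$$\Sigma_L=\sum_{y\in\Pi,\ y\le L}\frac1y-\frac{DL^\rho}\rho,\qquad \Sigma=\lim_{L\to\infty}\Sigma_L .$$
The variable $\Sigma$ is centred and $\beta$-stable. For $\operatorname{Re}s\ge0$,
$$\mathbf Ee^{-s\Sigma}=\exp\Big\{D\int_0^\infty\Big(e^{-s/y}-1+\frac sy\Big)y^\rho dy\Big\}=\exp\{D\Gamma(-\beta)s^\beta\}. \tag{3.2}$$
From (2.1),
$$\ln Z(t)=-\rho t\Sigma+\rho\sum_{y\in\Pi}\Big[\ln\Big(1-\frac ty\Big)_++\frac ty\Big].$$
This function is concave. It vanishes at $t=0$ and has derivative $-\rho\Sigma$ there. Consequently
$$\delta\mathcal H_\delta=\mathbf P(Z(\delta)<1,\ Z(-\delta)<1)=\mathbf P(Z(\delta)<1)-\mathbf P(Z(-\delta)\ge1).$$

A shift of $y$ in (2.12) shows that $\mathbf EZ(-\delta)^s=\mathbf EZ(\delta)^{1-s}$ for $\operatorname{Re}s=1/2$. Thus the law of $\ln Z(-\delta)$ weighted by $Z(-\delta)^{1/2}$ equals the law of $-\ln Z(\delta)$ weighted by $Z(\delta)^{1/2}$. Integrating $e^{-y/2}1_{\{y\ge0\}}$ against both gives
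$$\mathbf P(Z(-\delta)\ge1)=\mathbf E[Z(\delta);\,Z(\delta)\le1].$$
So $\delta\mathcal H_\delta=\mathbf E(1-Z(\delta))_+$.

Next, $\mathbf EZ_L(\delta)=1$, because $w(\cdot-\delta)$ vanishes wherever $w$ does. Also $Z_L(\delta)\le e^{-\rho\delta\Sigma_L}$, which is bounded in $L^2$. Hence $\mathbf EZ(\delta)=1$, and $\delta\mathcal H_\delta=\mathbf E(Z(\delta)-1)_+$.

For $\delta\le1$ we have $(Z(\delta)-1)_+/\delta\le e^{\rho\Sigma_-}$, which is integrable by (3.2). By dominated convergence,
$$\mathcal H=\rho\,\mathbf E\Sigma_-=\tfrac12\rho\,\mathbf E|\Sigma|.$$

It remains to compute this moment. By (3.2), $\mathbf Ee^{iv\Sigma}=e^{-zv^\beta}$ for $v>0$, where $z=D\Gamma(-\beta)e^{i\pi(1-\beta/2)}$. Therefore
$$\tfrac12\mathbf E|\Sigma|=\frac1\pi\operatorname{Re}\int_0^\infty\frac{1-e^{-zv^\beta}}{v^2}\,dv=\frac{\Gamma(1-1/\beta)}\pi\{D\Gamma(-\beta)\}^{1/\beta}\sin\frac\pi\beta .$$
The reflection formula for $\Gamma$ gives (3.1). $\square$

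## 4. The optimal penalty.

Consider the decision between $m=0$ and $m\ge1$. Give the first hypothesis prior mass $\pi_0\in(0,1)$, and spread the remaining mass over $\Theta_1$ with a positive continuous density $\pi(\theta)$. The MLE with penalty $c$ rejects $m=0$ when $M_n>c$. Its probability of error is
$$R_n(c)=\pi_0Q_n(c)+\int_{\Theta_1}\mathbf P_\theta(M_n\le c)\,\pi(\theta)\,d\theta .$$
Let $R_n^*$ be the least probability of error over all rules.

**Theorem 4.1.** *Assume (A) and (B), and let $c=O(\ln n)$. Then*
$$R_n^*\asymp\frac{r_n^{1-\lambda}}n\,e^{-nI_*},\qquad \frac{R_n(c)}{R_n^*}\asymp e^{-\lambda(c-\ln r_n)}+e^{(1-\lambda)(c-\ln r_n)} .$$

**Corollary 4.1.** *Such a penalty attains the order of the Bayes risk if and only if $c=\ln r_n+O(1)$. The plain MLE loses a factor $r_n^\lambda$. If $\rho<1$, the optimal penalty is*
$$c=\frac{\ln n}{1+\alpha\lambda}+O(1),$$
*and Schwarz's penalty $\frac12\ln n$ [17] loses a factor $n^{\lambda(1-\rho)/(2+2\rho)}$.*

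**Proof of Theorem 4.1.** Put $\bar L_n=\int e^{S_n(\theta)}\pi(\theta)\,d\theta$. The second term of $R_n(c)$ equals $\mathbf E[\bar L_n;M_n\le c]$, and $R_n^*=\mathbf E\min(\pi_0,\bar L_n)$.

*Upper bound.* We have $\mathbf P_\theta(M_n\le c)\le\mathbf P_\theta(S_n(\theta)\le c)$. On $W$ we use (2.9). Outside $W$ we use Chernoff's bound $e^{|c|-nI(\theta)}$, where $I(\theta)\ge I_*+\kappa n^{-4/5}$. Integration gives
$$\mathbf E[\bar L_n;M_n\le c]\le Kn^{-1}e^{-nI_*+(1-\lambda)c}.$$

*Lower bound.* By Theorem 2.1(i), there is a constant $K_0$ such that
$$\mathbf P(c-K_0<M_n\le c)=Q_n(c-K_0)-Q_n(c)\ge2q_n(c).$$
Apply Lemma 2.1 at the level $c-K_0$, with $\varepsilon=1/4$ and a fixed $\delta$ so small that $\mathbf P(\mathcal B)\le q_n(c)$. Then, with probability at least $q_n(c)$, we have $M_n\le c$ while $S_n>c-K$ on a whole cell. On this event $\bar L_n\ge\kappa e^c/r$. Hence
$$\mathbf E[\bar L_n;M_n\le c]\ge\kappa n^{-1}e^{-nI_*+(1-\lambda)c}.$$
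Taking $c=\ln r$, the same event gives $R_n^*\ge\kappa q_n(\ln r)$.

Together with Theorem 2.1(i), these bounds show that
$$R_n(c)\asymp n^{-1}e^{-nI_*}\big(re^{-\lambda c}+e^{(1-\lambda)c}\big).$$
Since $R_n^*\le R_n(\ln r)$, the theorem follows. $\square$

## 5. Examples.

In all examples $N=1$ and $f_0$ is the normal density with mean $0$ and variance $\tau^2$. We write $q=(1-\mu)/\tau^2$.

**A. Symmetric alternatives.** Let $g(y)$ be proportional to $|y|^\alpha e^{-y^2/2}$, let $\tau^2>\alpha$, and let $0$ be interior to $B$. We check (B).

Let $X$ have density proportional to $|y|^{\alpha\mu}e^{-(\mu+q)y^2/2}$. Then
$$\Lambda(\mu,a)=\Lambda(\mu,0)-qa^2/2+\ln\mathbf E\cosh(qaX),\qquad \mathbf EX^{2j}\le(2j-1)!!\Big(\frac{1+\alpha\mu}{\mu+q}\Big)^j .$$
Expanding the hyperbolic cosine gives
$$\Lambda(\mu,a)\le\Lambda(\mu,0)-\frac{q\mu(1-\alpha q)}{2(\mu+q)}\,a^2 .$$
The strictly convex function $\Lambda(\cdot,0)$ vanishes at $0$ and $1$, so it has an interior minimum point $\lambda$. Since $\alpha q<1$, we get $I(a)\ge-\Lambda(\lambda,a)\ge I(0)+\kappa a^2$. Thus (B) holds with $a_*=0$.

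Now take $\tau^2=1+\alpha$, so that $f_0$ and $g$ have equal variances. Put $x=(1+\rho)/2$ and $p=(1+\alpha)/2$. The equation $\partial_\mu\Lambda(\lambda,0)=0$ becomes
$$\ln x-\frac{\Gamma'(x)}{\Gamma(x)}=\frac2\alpha\Big(p\ln p+\tfrac12\ln2\pi-\ln\Gamma(p)\Big)-1 .$$
The left side decreases in $x$, and at $x=1$ it equals Euler's constant $0.577\ldots$

For $\alpha=2$ the right side is $\frac32\ln3-1=0.647\ldots$, so $\rho<1$; numerically $\rho\approx0.804$. Here $g(y)=(2\pi)^{-1/2}y^2e^{-y^2/2}$ is analytic and has Fisher information $3$. Nevertheless, with exponents rounded,
$$Q_n\sim Cn^{-0.446}e^{-nI_*},$$
and the optimal penalty is $0.554\ln n$.

For $\alpha=3$ the right side is $0.536\ldots$, so $\rho>1$. By continuity, $\rho=1$ for some $\alpha\in(2,3)$. All three regimes therefore occur.

**B. Zeros of high order.** In example A, fix any $\alpha$ and let $\tau\to\infty$. For each fixed $\mu\in(0,1)$ we have $\partial_\mu\Lambda(\mu,0)=\ln\tau+O(1)$. Hence $\lambda\to0$ and $\rho\to0$. So no degree of smoothness of $g$ guarantees the classical factor $n^{-1/2}$, and the coefficient of $\ln n$ in the optimal penalty can be arbitrarily close to $1$.

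**C. One-sided alternatives.** Let $C_1=0$ in (1.1). Then
$$\partial_a^2\Lambda=-q+q^2\operatorname{Var}X,$$
where $X$ has density proportional to $g(y)^\mu f_0(y+a)^{1-\mu}$. The logarithm of this density has second derivative at most $-(q+\mu/\sigma_0^2)$ on $(0,\infty)$. The Brascamp–Lieb inequality [5] therefore gives $\operatorname{Var}X\le(q+\mu/\sigma_0^2)^{-1}$. So $\partial_a^2\Lambda<0$ for $0<\mu<1$.

It follows that $I$ is convex. It also tends to infinity with $|a|$, so it has a minimum point $a_*$ on the line.

The functions $\Lambda$ and $\partial_a\Lambda$ extend continuously to $\mu\in[0,1]$, and the minimizing $\mu(a)\in[0,1]$ is unique. Hence $I'(a)=-\partial_a\Lambda(\mu(a),a)$ for all $a$. The value $\mu(a_*)=0$ is impossible, because $\Lambda(0,a)=\ln\mathbf P(\xi_1>a)$ has negative derivative. The value $\mu(a_*)=1$ is impossible, because $I>0$.

Finally,
$$I''(a_*)=\frac{(\partial_a\partial_\mu\Lambda)^2}{\partial_\mu^2\Lambda}-\partial_a^2\Lambda>0 .$$
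So (B) holds whenever $B$ contains $a_*$ in its interior. If $\alpha\le1$, then $\rho<1$ automatically, and (2.2) with (3.1) gives $Q_n$ with an explicit constant. This covers the Rayleigh law with unknown origin.

## 6. Concluding remarks.

**Heavy tails.** Condition (A) admits the Cauchy density, so heavy tails of the true law do not destroy the exponential rate. The subexponential rates stated in [1, Section 4] for independent observations in two-point models cannot hold, since in such a model $Q_n\le(\int\sqrt{f_0f_1})^n$. We have not used those statements.

**What is not settled.** For $\rho>1$ we have proved only the order of $Q_n$. For $\rho<1$ and $D_1D_2>0$ we have no closed form for $\mathcal H$. We have not treated multidimensional centres, mixtures, or a nuisance parameter in the true model.
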